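# WHERE SHOULD THE VARIANCE BE CENTERED? AN ELEMENTARY PROOF OF SAFETY AND REGRET FOR CERTIFIED POLICY SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified policy selection (CPS) changes a deployed ranking only when a lower confidence bound shows that a candidate is better. Its main theorem (Anonymous, 2027, Theorem 1) gives safety, an oracle inequality and a variance-dependent regret rate. The original proof imports two theorems of Maurer and Pontil, which rest on concentration for self-bounding functions. We prove the whole theorem, including the validity of the Maurer–Pontil bound, without importing any concentration result. The key step is that a sample mean minus a small multiple of the sample standard deviation can only increase when the sample mean is replaced, in both terms, by a larger number. We take that number to be the deterministic endpoint of Bernstein's inequality. Only averages of independent variables remain, and the required constant follows in one line. For the unchanged algorithm, the second-order regret constant falls from 18 to 8 and the failure probability from $3\delta$ to $2\delta$.

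## 1 INTRODUCTION

A rule that selects by lower confidence bounds needs two things from them. Each bound should lie below its mean, so that deployment is safe. It should also lie close to its mean, so that a good candidate is not overlooked. Given these two facts, the analysis of CPS takes a few lines. The work is to establish them for a bound that estimates its own variance.

The obstacle is that the sample variance is centered at the sample mean, so its summands are dependent. Anonymous (2027) handle this by citing Theorems 4 and 10 of Maurer & Pontil (2009). Behind those results are Bennett's inequality, an entropy-method inequality for self-bounding functions (Maurer, 2006), and a quartic identity showing that the sample variance is self-bounding. The obvious elementary alternative is to center at the true mean, which leaves a squared estimation error to be removed. Audibert et al. (2009) take this route and obtain the constant 3 on $[0,1]$. CPS uses the constant $7/3$, so their result does not cover it.

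A different center avoids both complications. The argument has three parts:

- **Coverage by monotonicity (Proposition 1).** We center the squares at a deterministic upper bound for the sample mean. The triangle inequality justifies the move, and there is no error term to remove.
- **Tightness by minimality (Proposition 2).** In the other direction, centering at the true mean can only increase the sum of squares. This step is standard.
- **The full theorem (Theorem 1).** Union bounds give all three guarantees, with better constants in the rate.

The algorithm and the form of its guarantees are due to Anonymous (2027). What we contribute is the proof, and specifically the choice of center in Proposition 1. Its only concentration tool is the classical Bernstein inequality, whose short proof is included.

## 2 PROBLEM SETUP

**Actions and gaps.** An action $a$ has utility $U_a(q)\in[0,1]$ on a labeled query $q\sim P$. The incumbent is $b$. Write $\theta_a$ and $\sigma_a$ for the mean and standard deviation of $U_a(q)-U_b(q)\in[-1,1]$. In particular $\theta_b=0$.

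**Candidates.** The calibration queries are i.i.d. from $P$. Their indices are split, independently of the data, into halves $I_{\rm fit}$ and $I_{\rm cert}$. The set $\mathcal C$ contains $K\ge1$ candidates of two kinds. A *fixed* candidate is specified in advance and evaluated on all calibration queries. A *Route* candidate switches between two actions using a gate fitted on $I_{\rm fit}$ over a threshold grid fixed in advance, and is evaluated on $I_{\rm cert}$. For a Route candidate, $\theta_c$ and $\sigma_c$ refer to the fitted gate. The fitting rule plays no role below. Let $n_c$ be the number of queries on which $c$ is evaluated.

**Selection and regret.** Fix $\delta\in(0,1)$ and $\epsilon\ge0$. CPS computes a lower bound $\ell_c$ from the $n_c$ paired differences of each candidate. If $\max_c\ell_c>\epsilon$, it returns a maximizer. Otherwise it returns $b$. Call the returned action $\hat a$, let $c^\star$ maximize $\theta_c$ over $\mathcal C$, and put
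$$\mathcal R=\max\{\theta_{c^\star},0\}-\theta_{\hat a}.$$
This is the regret against $\mathcal C\cup\{b\}$. It is at least the regret $\theta_{c^\star}-\theta_{\hat a}$ relative to $c^\star$.

**The Maurer–Pontil bound.** Let $\Lambda=\ln(2K/\delta)$. For $n\ge2$ differences with sample mean $\bar D$ and unbiased sample variance $\hat\sigma^2$, the routine $\mathrm{LB}_{\rm MP}$ returns
$$\ell=\bar D-u\hat\sigma-\frac{14\Lambda}{3(n-1)},\qquad\text{where } u=\sqrt{2\Lambda/n}.\tag{1}$$

## 3 WHICH CENTER MAKES THE SQUARES INDEPENDENT?

This section concerns one candidate. Let $D,D_1,\dots,D_n$ be i.i.d. in $[-1,1]$ with mean $\theta$ and standard deviation $\sigma$. Appendix A proves every statement. We begin with Bernstein's inequality in its one-sided form (see Boucheron et al., 2013, Chapter 2).

**Lemma 1 (Bernstein).** *Let $Y,Y_1,\dots,Y_n$ be bounded and i.i.d., with $Y\le M$ and $\mathbb EY^2\le w^2$ for some $M,w\ge0$. With probability at least $1-e^{-\Lambda}$,*
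$$\bar Y\le\mathbb EY+uw+Mu^2/6.$$

Consider the root mean square deviation about an arbitrary center $p$:
$$S(p)=\Big(\frac1n\sum_{i=1}^n(D_i-p)^2\Big)^{1/2}.$$
For deterministic $p$, its square is an i.i.d. average, so Lemma 1 applies. The bound (1) instead uses $\hat\sigma=\sqrt{n/(n-1)}\,S(\bar D)$. Two facts let us change the center:
$$|S(p)-S(p')|\le|p-p'|,\qquad S(\bar D)\le S(p).\tag{2}$$
The first is the triangle inequality in $\mathbb R^n$. The second follows from $S(p)^2=S(\bar D)^2+(p-\bar D)^2$.

**Proposition 1 (Coverage).** *With probability at least $1-\delta/K$,*
$$\ell\ \le\ \bar D-uS(\bar D)-\tfrac73u^2\ \le\ \theta.$$

The reason is that $p\mapsto p-uS(p)$ is nondecreasing when $u\le1$. We may therefore replace $\bar D$ by the upper bound $\theta+u\sigma+u^2/3$ from Lemma 1, capped at 1. The term $u\sigma$ in this center then cancels against the leading term of $uS(p)$. The center depends on the unknown $\theta$ and $\sigma$, which is harmless because it appears only in the analysis.

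**Proposition 2 (Tightness).** *With probability at least $1-\delta/K$,*
$$\theta-\ell\le2u\sigma+\frac{8\Lambda}{n-1}.$$

Here the center is $\theta$, and the second fact in (2) justifies the move. Each proposition uses Lemma 1 twice, once for the observations and once for their squared deviations.

## 4 GUARANTEES FOR CERTIFIED POLICY SELECTION

**Theorem 1 (Safety and regret).** *In the setting of Section 2, suppose that $\Pr(\ell_c\le\theta_c)\ge1-\delta/K$ for each $c\in\mathcal C$, conditionally on the fitting data when $c$ is a Route candidate.*

*(i) Safety. On an event of probability at least $1-\delta$, either $\hat a=b$ or $\theta_{\hat a}>\epsilon$.*

*(ii) Oracle inequality. On that event, $\mathcal R\le\epsilon+\theta_{c^\star}-\ell_{c^\star}$, and $\mathcal R=0$ if $b$ is optimal.*

*(iii) Rate. The routine $\mathrm{LB}_{\rm MP}$ satisfies the hypothesis. When it is used, with probability at least $1-2\delta$,*
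$$\mathcal R\le\epsilon+2\sigma_{c^\star}\sqrt{\frac{2\Lambda}{n_{c^\star}}}+\frac{8\Lambda}{n_{c^\star}-1}.$$

Parts (i) and (ii) are those of Anonymous (2027) and hold for any valid lower-bound routine. Part (iii) implies their rate, which has 18 in place of 8 and $3\delta$ in place of $2\delta$. The only restriction on the sample size is $n_c\ge2$, which is needed to define (1).

## 5 RELATED WORK

**Centering at the true mean.** The closest argument is that of Audibert et al. (2009); see also Audibert (2010, Appendix E). We take from it the idea of applying Bernstein's inequality both to the observations and to squared deviations, and Proposition 2 is a routine use of that idea. For coverage, that approach must control the last term in $S(\bar D)^2=S(\theta)^2-(\bar D-\theta)^2$. With our center this term never appears. The case $M=0$ of Lemma 1 is the known lower-tail bound for nonnegative variables (Maurer, 2003).

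**Concentration of the sample variance.** Maurer & Pontil (2009) first prove that $\hat\sigma$ concentrates and then substitute it into Bennett's inequality. Gao & Zhou (2013) follow the same two stages, and state the bound with $n$ in place of $n-1$ for $n\ge5$. Proposition 1 also has denominator $n$, and it permits the smaller, uncorrected sample variance. Peel et al. (2010) argue through Bernstein's inequality for U-statistics. That inequality needs the scalar argument of Lemma 1 and, in addition, Hoeffding's (1963) representation of a U-statistic as an average over permutations. Wang & Ramdas (2025) obtain independent summands by pairing observations, but this changes the estimator. Our proof keeps the estimator and needs no concentration inequality for $\hat\sigma$.

**Betting and safe selection.** Waudby-Smith & Ramdas (2024) use predictable centers and supermartingales. Ming et al. (2026) use demi-supermartingales to allow a bet chosen after seeing the data. Both construct intervals different from (1). Deploying on the strength of a lower confidence bound is the principle of Thomas et al. (2015). Our deduction of (i) and (ii) from coverage is the usual one and is essentially that of Anonymous (2027).

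We know of no earlier use of the monotone change of center in Proposition 1, although so elementary a step may have been noticed before.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** Like the original theorem, ours assumes i.i.d. calibration data. We verify the coverage hypothesis only for $\mathrm{LB}_{\rm MP}$, the one routine that the theorem names. We do not reprove Maurer and Pontil's concentration theorem for $\hat\sigma$, since the argument does not need it. The constant 8 is not optimized.

**Conclusion.** The safety and regret guarantees of CPS follow from Bernstein's inequality and the two facts in (2). Coverage comes from centering at the Bernstein endpoint, and tightness from centering at the mean.

## AI USE STATEMENT

This note was written by an AI system. The proofs have not been checked by a proof assistant.

## A PROOFS

We use $u^2=2\Lambda/n$ and $2e^{-\Lambda}=\delta/K$ throughout.

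### A.1 LEMMA 1

This is the textbook argument. If $w=0$, then $Y=0$ almost surely and the claim is clear. Otherwise define $\lambda>0$ by $1/\lambda=M/3+w/u$, so that $1-\lambda M/3=\lambda w/u>0$. For $y\le\lambda M$,
$$e^y\le1+y+\frac{y^2}{2(1-\lambda M/3)}.$$
For $y\le0$ this follows from $e^y\le1+y+y^2/2$. For $y>0$ it follows from the exponential series and $k!\ge2\cdot3^{k-2}$ for $k\ge2$. Setting $y=\lambda Y$, taking expectations and using $1+x\le e^x$ gives $\mathbb Ee^{\lambda Y}\le e^{\lambda(\mathbb EY+uw/2)}$. By independence and Markov's inequality,
$$\Pr\Big(\bar Y>\mathbb EY+\frac{uw}2+\frac{\Lambda}{n\lambda}\Big)\le e^{-\Lambda}.$$
Finally, $\Lambda/(n\lambda)=Mu^2/6+uw/2$. □

### A.2 PROPOSITION 1

The first inequality always holds, because $\hat\sigma\ge S(\bar D)$ and $14\Lambda/(3(n-1))\ge7u^2/3$. If $u>1$, the second always holds too, because $\bar D-7u^2/3<-1\le\theta$. So let $u\le1$, and define the deterministic numbers
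$$p=\min\{1,\ \theta+u\sigma+u^2/3\}\in[-1,1],\qquad \tau=\sqrt{\mathbb E(D-p)^2}\ \ge\ \sigma.$$
Apply Lemma 1 to $Y=D-\theta$ with $(M,w)=(2,\sigma)$, and to $Y=-(D-p)^2$ with $(M,w)=(0,2\tau)$. The latter is allowed because $(D-p)^4\le4(D-p)^2$. Since also $\bar D\le1$, with probability at least $1-\delta/K$ we have
$$\bar D\le p\qquad\text{and}\qquad S(p)^2\ge\tau(\tau-2u).$$
The second inequality gives $S(p)\ge\tau-2u\ge\sigma-2u$. Indeed, this is trivial if $\tau<2u$, and otherwise $\tau(\tau-2u)\ge(\tau-2u)^2$. By (2) and $u\le1$, the map $x\mapsto x-uS(x)$ is nondecreasing. Hence
$$\bar D-uS(\bar D)\ \le\ p-uS(p)\ \le\ \Big(\theta+u\sigma+\frac{u^2}3\Big)-u(\sigma-2u)\ =\ \theta+\frac73u^2.\qquad\square$$

### A.3 PROPOSITION 2

Apply Lemma 1 to $Y=\theta-D$ with $(M,w)=(2,\sigma)$, and to $Y=(D-\theta)^2$ with $(M,w)=(4,2\sigma)$. With probability at least $1-\delta/K$,
$$\theta-\bar D\le u\sigma+u^2/3\qquad\text{and}\qquad S(\theta)^2\le\sigma^2+2u\sigma+\tfrac23u^2\le(\sigma+u)^2.$$
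By (2), $S(\bar D)\le S(\theta)\le\sigma+u$ and $S(\bar D)\le S(0)\le1$. Therefore
$$\hat\sigma\le\Big(1+\frac1{2(n-1)}\Big)S(\bar D)\le\sigma+u+\frac1{2(n-1)}.$$
Substituting into (1),
$$\theta-\ell\ \le\ 2u\sigma+\frac{8\Lambda}{3n}+\frac{u/2+14\Lambda/3}{n-1}\ \le\ 2u\sigma+\frac{8\Lambda}{n-1}.$$
The last step uses $u\le\sqrt\Lambda\le4\Lambda/3$, which holds because $n\ge2$ and $\Lambda\ge\ln2>9/16$. □

### A.4 THEOREM 1

Let $E$ be the event that $\ell_c\le\theta_c$ for all $c\in\mathcal C$. Averaging over the fitting data where needed and taking a union bound gives $\Pr(E)\ge1-\delta$.

*(i).* On $E$, if $\hat a\ne b$, then $\theta_{\hat a}\ge\ell_{\hat a}>\epsilon$.

*(ii).* Work on $E$. If $b$ is optimal, that is, $\theta_{c^\star}\le0$, then (i) forces $\hat a=b$. So $\mathcal R=0\le\epsilon+\theta_{c^\star}-\ell_{c^\star}$. Otherwise $\mathcal R=\theta_{c^\star}-\theta_{\hat a}$, and it suffices to show $\theta_{\hat a}\ge\ell_{c^\star}-\epsilon$. If $\hat a\ne b$, then $\theta_{\hat a}\ge\ell_{\hat a}\ge\ell_{c^\star}$. If $\hat a=b$, then $\theta_{\hat a}=0\ge\ell_{c^\star}-\epsilon$.

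*(iii).* The differences of a fixed candidate are i.i.d. in $[-1,1]$. So are those of a Route candidate, conditionally on the split and the fitting data, and this conditioning also fixes $\theta_c$ and $\sigma_c$. Thus Propositions 1 and 2 apply to each candidate separately. Proposition 1 verifies the hypothesis of the theorem. Proposition 2 and a union bound show that, with probability at least $1-\delta$,
$$\theta_c-\ell_c\le2\sigma_c\sqrt{\frac{2\Lambda}{n_c}}+\frac{8\Lambda}{n_c-1}\qquad\text{for all }c\in\mathcal C.$$
In particular this holds for $c^\star$, even though $c^\star$ may depend on the fitting data. The intersection of this event with $E$ has probability at least $1-2\delta$, and on it (ii) gives the stated rate. □
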